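# On the Optimality of Scaled Sign Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled sign gradient descent (scaled signGD) keeps only the signs and the $\ell_1$-norm of each gradient. On objectives that are smooth and strongly convex in the maximum norm, with condition number $\kappa$, it needs $O(\kappa\log(1/\varepsilon))$ iterations. In Euclidean geometry, momentum replaces $\kappa$ by $\sqrt\kappa$. This paper rules out such acceleration in three cases: 1) in the maximum norm, every deterministic method needs $\Omega(\kappa\log(1/\varepsilon)/\log^6\kappa)$ queries in the worst case, even with exact derivatives; 2) in the spectral norm, $\Omega(\kappa/\log^4\kappa)$ queries are needed even by randomized methods; 3) in $\ell_p$, the deterministic complexity is $\min\{d,\kappa^{\max\{1/2,\,p/(p+2)\}}\}\log(1/\varepsilon)$, up to powers of $\log\kappa$. In particular, the rate of scaled signGD is optimal up to logarithms, and no deterministic method attains the rate $\sqrt\kappa$ for any $p>2$.

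## I. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex in a given norm, and let $\kappa=L/\mu$. When gradients must cross a network, it is attractive to send only their signs [2]. The geometry suited to such updates is that of $\ell_\infty$ [3]. In that norm, Li, Lin, Li, Hong and Chen [1] proved that scaled signGD,

$$x_{k+1}=x_k-\tfrac1L\|\nabla f(x_k)\|_1\operatorname{sign}(\nabla f(x_k)),\tag{2}$$

contracts the optimality gap by the factor $1-1/\kappa$ at each step. A related bound appears in [4]. The question left open is whether momentum, error feedback or uncompressed gradients can do better under the same assumptions. In Euclidean space they can: the optimal dependence is $\sqrt\kappa$ [6], [7].

Existing results point in both directions. Without strong convexity, Guzmán and Nemirovski [8] showed that the rate $k^{-1-2/p}$ of [9] is essentially optimal on $\ell_p$-balls, $p\ge2$. On the other hand, Diakonikolas and Guzmán [10] obtained $\sqrt\kappa$ in every norm when the strongly convex part of the objective is known. Recent work treats mismatched norms [11]–[13], relative smoothness [14] and stochastic nonconvex problems [15]. For problem (1) in $\ell_p$ with $p>2$, I know of no earlier lower bound above order $\sqrt\kappa$.

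**Contributions.** First, the rate of (2) is shown to be optimal up to logarithms among all deterministic methods, at every accuracy. The hard instances have dimension nearly linear in the number of queries they resist per stage. This is essential, because $\kappa\ge d$ in the maximum norm.

Second, a lower bound against randomized methods is proved for the spectral and Schatten norms.

Third, the deterministic complexity of (1) is determined up to logarithms for every $1\le p\le\infty$.

**Notations.** Write $[n]=\{1,\dots,n\}$. The Euclidean or Frobenius norm is $\|\cdot\|$. The $i$-th coordinate of $v$ is $v(i)$, its restriction to $S$ is $v_S$, and $e_i$ is a coordinate vector. The minimum of $f$ is $f^*$. Positive absolute constants are denoted by $c,C$ and may change between occurrences.

## II. Counterexamples for the Standard Approaches

The two usual sources of lower bounds cannot go beyond $\sqrt\kappa$.

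**Example 1.** The Euclidean bound uses tridiagonal quadratics, such as

$$\tfrac12x(1)^2+\tfrac12\sum_{i<d}\big(x(i+1)-x(i)\big)^2$$

plus a linear term. In $\ell_\infty$, alternating signs give $L\ge4d-3$, and the vector $x(i)=i/d$ gives $\mu\le1/d$. Hence $\kappa\ge d^2$, while $d+1$ queries determine any quadratic.

**Example 2.** One may add a fixed $\mu$-strongly convex function $\psi$ to the hard convex functions of [8]. A method can then subtract $\psi$ from each answer and apply [10]. It needs only $\sqrt\kappa$ times a logarithmic number of queries.

**Remark 1.** The strong convexity must therefore be hidden along with the minimizer. The construction below replaces the path in Example 1 by a binary tree, whose condition number in $\ell_\infty$ is nearly linear in its size. A tree quadratic passes information to all its leaves at once. Most of the work goes into stopping this flow without spoiling smoothness.

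## III. Lower Bounds Matching Scaled signGD

Let $E$ be a finite-dimensional space with norm $\|\cdot\|_E$. Denote by $\mathcal F_E(\mu,L)$ the differentiable functions satisfying the following for all $x,u$.

**Assumption 1.** $f(x+u)\ge f(x)+\langle\nabla f(x),u\rangle+\frac\mu2\|u\|_E^2$.

**Assumption 2.** $f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac L2\|u\|_E^2$.

For convex $f$, Assumption 2 is equivalent to $\nabla f$ being $L$-Lipschitz into the dual norm. Thus for $E=\ell_\infty^d$ these are exactly Assumptions 1 and 3 of [1].

A *deterministic method* starts at $x_1=0$. It chooses $x_{k+1}$ as an arbitrary function of the germs of $f$ at $x_1,\dots,x_k$. This is the local oracle model of [7], [8], and it includes values, gradients and any higher derivatives that exist. A *randomized method* also uses a random seed, in a measurable way.

Let $N_E(\kappa,\varepsilon)$ be the least $k$ for which some deterministic method guarantees

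$$f(x_k)-f^*\le\varepsilon\,(f(0)-f^*)\qquad\text{for all }f\in\mathcal F_E(\mu,L).$$

All proofs are in the Appendix.

### A. The Deterministic Setting

**Theorem 1.** *If $C\le d\le\kappa/4$ and $0<\varepsilon\le1/4$, then*

$$N_{\ell_\infty^d}(\kappa,\varepsilon)\ \ge\ c\,\min\Big\{\frac d{\log^2\kappa},\ \frac\kappa{\log^6\kappa}\Big\}\,\log\frac\kappa\varepsilon .$$

**Remark 2.** By [1, Theorem 1], method (2) gives $N_{\ell_\infty^d}\le2+\kappa\ln(1/\varepsilon)$. For $\kappa/\log^4\kappa\le d\le\kappa/4$, the two bounds differ by a factor $O(\log^6\kappa)$. As a guarantee in terms of $\kappa$ and $\varepsilon$, the rate of (2) therefore cannot be improved by more than this factor. Sending full gradients in place of $d$ signs and one scalar saves at most that factor in rounds.

The core of the proof is the following statement at constant accuracy.

**Proposition 1.** *Let $T=2^h$ with $h\ge1$, and let $D=32Th$. There are $\mu_0,L_0$, depending only on $T$, with $L_0/\mu_0\le CTh^5$ and the following property. For every deterministic method on $\mathbb R^D$, with any first point, some $f\in\mathcal F_{\ell_\infty^D}(\mu_0,L_0)$ satisfies*

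$$f^*=0,\qquad f(0)\le9,\qquad f(x_t)\ge3\quad(t\in[T]).$$

**Remark 3.** Resisting oracles and nested rescaling go back to [7]. The staggered thresholds and the locally smoothed maximum follow [8]. The new ingredients are a hidden tree of auxiliary variables, one-sided penalties that hold its unfinished part at zero, and a way of inserting these penalties using only $O(T\log T)$ coordinates.

### B. The Randomized Setting

Let $S_p^n$ be the space of $n\times n$ matrices with the Schatten $p$-norm, so that $S_\infty^n$ carries the spectral norm. Put

$$\alpha_p=\max\Big\{\frac12,\frac p{p+2}\Big\},\qquad\alpha_\infty=1.$$

**Theorem 2.** *Let $2\le p\le\infty$ and $\kappa\ge C$. There is an $n$ such that, for every randomized method, some $f\in\mathcal F_{S_p^n}(\mu,L)$ satisfies, with probability at least $3/4$,*

$$f(x_k)-f^*\ge\tfrac17\,(f(0)-f^*)>0\qquad\text{for all }k\le c\,\kappa^{\alpha_p}/\log^4\kappa .$$

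**Remark 4.** The matrix form of (2) uses the nuclear norm and the polar factor of the gradient. It is the spectral descent method of [5], on which the Muon optimizer is based. The proof in [1] gives it the same contraction $1-1/\kappa$. By Theorem 2, its dependence on $\kappa$ is nearly optimal even among randomized methods.

## IV. The $\ell_p$ Setting

The class $\mathcal F_{\ell_p^d}(\mu,L)$ is empty unless $\kappa\ge d^{|1-2/p|}$ (see [16]). The next result covers this whole range, apart from constants.

**Theorem 3.** *Let $1\le p\le\infty$, $\min\{d,\kappa\}\ge C$, $\kappa\ge4d^{|1-2/p|}$ and $0<\varepsilon\le1/4$. Then*

$$\frac c{\log^6\kappa}\ \le\ \frac{N_{\ell_p^d}(\kappa,\varepsilon)}{\min\{d,\kappa^{\alpha_p}\}\,\log(\kappa/\varepsilon)}\ \le\ C_p\log\kappa,$$

*where $C_p$ depends only on $p$.*

**Remark 5.** The upper bound comes from classical first-order methods, and the lower bound for $p>2$ is the new part. It shows that restarting the method of [9] extracts essentially all the benefit of strong convexity. It also shows that the access to the regularizer assumed in [10] cannot be removed.

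## V. Conclusion

Under the strong convexity and smoothness assumptions of [1], no deterministic method has a substantially better rate in $\kappa$ than scaled signGD. The same construction gives the optimal exponent of $\kappa$ in every $\ell_p$, and a variant covers randomized methods in Schatten norms. The exact logarithmic factors remain open. So does the randomized complexity in $\ell_p$ for $p>2$, since the proof of Proposition 1 chooses coordinates after seeing the queries.

## Appendix

### A. Preliminaries

Fix $T=2^h$.

**The tree.** Let $\mathcal B$ be the set of the $2T-1$ dyadic intervals of $[T]$. A non-singleton $B$ has left half $B^-$ and right half $B^+$. For $z\in\mathbb R^{\mathcal B}$, write $z_t=z_{\{t\}}$, and set $z_{B^-}=0$ if $B$ is a singleton. Define a linear map $\delta$ by

$$(\delta z)_{[T]}=z_{[T]},\qquad(\delta z)_B=z_B-z_{\mathrm{parent}(B)}\quad(B\ne[T]).$$

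Then $z_t=\sum_{B\ni t}(\delta z)_B$. Put $\lambda_B=1/T$ for $B\ne[T]$, put $\lambda_{[T]}=1+1/T$, and let

$$Q(z)=\tfrac12\|\delta(\mathbf 1-z)\|^2+\tfrac1T\sum_B(1-z_B).$$

Up to a constant, $Q(z)=\frac12\|\delta z\|^2-\sum_B\lambda_Bz_B$. Also $Q(\mathbf 1)=0$ and $Q(0)<5/2$.

Call $B$ *unfinished at time $t$* if $\max B\ge t$. Let $Z=[0,1]^{\mathcal B}$, and let $Z_t$ consist of the $z\in Z$ that vanish on all unfinished intervals. Given vectors $w_1,\dots,w_T$, write $Wz=\sum_tz_tw_t$. On $Z_t$ this involves only $w_1,\dots,w_{t-1}$.

**Lemma 1** (local smoothing, after [8]). *Let $q=2h+2$ and $\tau>0$. For a vector $y$ with at most $T+1$ entries, put*

$$M_\tau(y)=\frac\tau2+\min_v\Big\{\max_j(y_j-v_j)+\frac{\|v\|_q^2}{2\tau}\Big\}.$$

*Then $M_\tau$ is convex and $C^1$, its gradient is a probability vector, and*

$$\max y\le M_\tau(y)\le\max y+\tfrac\tau2,\qquad M_\tau(y+u)\le M_\tau(y)+\langle\nabla M_\tau(y),u\rangle+\tfrac q\tau\|u\|_\infty^2 .$$

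*An entry smaller than $\max y-\tau$ has zero weight in the gradient and can be deleted without changing $M_\tau$. On a single entry, $M_\tau$ is the identity.*

*Proof.* The function is an infimal convolution of convex functions. The quadratic bound follows because $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in $\ell_q$ and $\|u\|_q^2\le2\|u\|_\infty^2$. The bounds on the value follow from taking $v=0$ and from $\max(y-v)\ge\max y-\|v\|_q$.

At the optimal $v$, the gradient $\gamma$ of $\|v\|_q^2/(2\tau)$ equals $\nabla M_\tau(y)$. It is a probability vector supported on the maximal entries of $y-v$. Each $v_j$ has the sign of $\gamma_j$, and $\|v\|_q=\tau\|\gamma\|_{q/(q-1)}\le\tau$. So $y_j<\max y-\tau$ forces $\gamma_j=v_j=0$, and the optimality conditions survive the deletion of entry $j$. For a single entry, $v=\tau$. ∎

**The brakes.** A *brake* is a triple $b=(I,a,G)$ consisting of a time interval, an amplitude and an affine function of $z$. The following brakes are used.

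- For each non-singleton $B$ and each $a\in\{2^{-3},\dots,2^{-h-3}\}$, there is an *ordinary brake of $B$*, with $I=B^+$ and $G(z)=(z_{B^-}+z_B)/2$.
- The *main brake* has $I=[T]$, $a=1/8$ and $G(z)=\frac12+\frac16\sum_B\lambda_Bz_B$.

In all cases $0\le G\le1$ on $Z$. Each time belongs to at most $m=h(h+1)+1$ brakes, so $\sum_b|I|\le mT$. For $t\in I$, put

$$\theta_{b,t}=a\Big(1+\frac{t-\min I}{|I|}\Big)\in[a,2a),\qquad\tau_b=\frac a{4|I|}.$$

Both constructions use *pieces* $\pi_{b,t}=G(z)-\theta_{b,t}-(\text{further terms})$ and the penalty

$$P=96\sum_ba\,M_{\tau_b}\big(0,(\pi_{b,t})_{t\in I}\big)\ \ge0 .$$

A brake is *engaged* if one of its pieces exceeds $\tau_b$. For $z\in Z_t$ and $B$ unfinished at time $t$, the definitions and Lemma 1 give four facts.

- **(F1)** $\partial_BQ(z)=-z_{B^-}-\lambda_B$.
- **(F2)** If $t<\min I$, then $G(z)=0$.
- **(F3)** Through $G$, every brake contributes nonnegatively to $\partial_BP$. An engaged ordinary brake of $B$ contributes $48a$. The main brake, if engaged, contributes $2\lambda_B$.
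- **(F4)** If $z_{B^-}\ge1/T$, then $t\in B^+$, and $B$ has a brake with $8a\le z_{B^-}<16a$.

The next lemma uses a determinant potential, as in online row sampling [18]. Say that $S\subset[D]$ *dominates* a subspace $V\subset\mathbb R^D$ if $\|v\|_\infty\le\|v_S\|$ for all $v\in V$.

**Lemma 2.** *Let subspaces $V_1\subset V_2\subset\cdots$ arrive one at a time. Sets $S_1\subset S_2\subset\cdots$ can be chosen on arrival so that $S_t$ dominates $V_t$ and $|S_t|\le\dim V_t\cdot\log_2(4D)$.*

*Proof.* Let $\Phi(V,S)\le1$ be the determinant of the form $\|v_S\|^2$ in an orthonormal basis of $V$. Start from $\Phi(\{0\},\emptyset)=1$ and add one dimension at a time.

Suppose $S$ dominates $V$, and let $V'=V\oplus\mathbb Ru$. After subtracting an element of $V$, assume $u_S\perp v_S$ for all $v\in V$. Choose $i$ with $|u(i)|=\|u\|_\infty$, and let $S'=S\cup\{i\}$. If $i\notin S$, then for $v\in V$,

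$$\|(u-v)_{S'}\|^2\ge v(i)^2+(u(i)-v(i))^2\ge u(i)^2/2\ge\|u\|^2/(2D).$$

If $i\in S$, the left side is at least $u(i)^2$. The base-times-height formula for Gram determinants now gives $\Phi(V',S')\ge\Phi(V,S)/(2D)$.

While some $v\in V'$ and $j$ satisfy $|v(j)|>\|v_{S'}\|$, add $j$ to $S'$. This multiplies $\Phi$ by $1+\max_vv(j)^2/\|v_{S'}\|^2>2$. Since $\Phi\le1$, there are at most $\dim V_t\cdot\log_2(2D)$ such additions up to time $t$, and at most $\dim V_t$ others. ∎

The last lemma is a hyperbolic-cosine balancing argument [19], [20].

**Lemma 3.** *Let pairwise orthogonal $\tilde w_1,\dots,\tilde w_T\in\mathbb R^D$ with $\|\tilde w_t\|^2\le2$ arrive adaptively. Signs $\sigma_t$ can be chosen on arrival so that, with $w_t=\sigma_t\tilde w_t$ and $\Gamma=\ln(2D)+h+1$,*

$$\|Wz\|_\infty\le\Gamma\|\delta z\|\qquad\text{for all }z\in\mathbb R^{\mathcal B}.$$

*Proof.* Let $\chi_s\in\mathbb R^{\mathcal B}$ indicate the $h+1$ intervals containing $s$. Put $Y_i^t=\sum_{s\le t}w_s(i)\chi_s$, so that $(Wz)(i)=\langle Y_i^T,\delta z\rangle$. Convexity of $s\mapsto\cosh\sqrt s$ gives

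$$\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\cosh\|y\|\le e^{\|y\|^2/2}\cosh\|x\|.$$

Hence one of the two choices of $\sigma_t$ does not increase

$$\sum_i\cosh\|Y_i^t\|\,\exp\Big(-\frac{h+1}2\sum_{s\le t}w_s(i)^2\Big).$$

This sum starts at $D$. Bessel's inequality gives $\sum_sw_s(i)^2\le2$, so $\cosh\|Y_i^T\|\le De^{h+1}$. ∎

### B. Proof of Proposition 1

**Step 1: the form of the objective.** For $\rho>0$, let

$$\omega_\rho(u)=\max_{\|y\|_1\le1}\{\langle y,u\rangle-\tfrac\rho2\|y\|^2\}.$$

This function is convex, even, nonnegative, $C^1$ and $1$-Lipschitz in $\ell_\infty$. It vanishes at $0$ together with its gradient, and $\|u\|^2/(2\rho)-\omega_\rho(u)$ is convex. If at least $k$ coordinates $j$ satisfy $|u(j)|\ge|u(i)|$, then spreading $y$ evenly over them, with the signs of $u$, gives

$$|u(i)|-\omega_\rho(u)\le\rho/(2k).\tag{3}$$

Step 2 selects points $r_t$, distinct coordinates $i_t$, signs $\sigma_t$ and vectors $w_t$. With $\rho_b=aT/|I|$ and $K=145m$, define

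$$\pi_{b,t}(r,z)=G(z)-\theta_{b,t}-z_t-\frac a2\sin\frac{2\sigma_t\,(r-r_t)(i_t)}a-\omega_{\rho_b}(r-r_t),$$

$$J(r,z)=K\|r\|^2+Q(z)+P(r,z),\qquad f(x)=\min_{z\in Z}J(x-Wz,z).$$

Note that always

$$\pi_{b,t}\le G(z)-z_t-a/2 .\tag{4}$$

Let $J_t$ be $J$ with all pieces of index greater than $t$ deleted. Let $\hat J_t$ be $J_t$ with each $\pi_{b,t}$ replaced by $G(z)-\theta_{b,t}$. Thus $\hat J_t$ depends only on choices made before time $t$.

**Step 2: the resisting oracle.** On receiving $x_t$, proceed as follows.

1. Let $z^t$ minimize $\hat J_t(x_t-Wz,z)$ over $Z_t$. Put $r_t=x_t-Wz^t$ and $g_t=\nabla_r\hat J_t(r_t,z^t)$.
2. Let $V_t$ be spanned by $g_1,\dots,g_t$ and by $w_s,e_{i_s}$ for $s<t$. Take $S_t$ from Lemma 2.
3. Choose $i_t\notin S_t$ such that, for every $s<t$, at least $T/(t-s)$ coordinates $j$ satisfy $|(r_s-r_t)(j)|\ge|(r_s-r_t)(i_t)|$.
4. Choose $c_t$ supported on $S_t$ with $\|c_t\|\le1$ and $e_{i_t}-c_t\perp V_t$. Put $w_t=\sigma_t(e_{i_t}-c_t)$, with $\sigma_t$ from Lemma 3.
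5. Answer with the germ at $x_t$ of $f_t(x)=\min_{z\in Z_t}J_t(x-Wz,z)$.

If the method is undefined on some sequence of answers, extend it arbitrarily.

In item 3, each $s$ excludes fewer than $T/(t-s)$ coordinates. Together with $S_t$, at most $T(1+\ln T)+3T\log_2(4D)\le26Th<D$ coordinates are excluded, so $i_t$ exists. In item 4, domination says that $v_{S_t}\mapsto v(i_t)$, for $v\in V_t$, is a well-defined functional of norm at most one. Take $c_t$ to represent it.

The $w_t$ are pairwise orthogonal and $\|w_t\|^2\le2$. Moreover,

$$\langle w_s,g_t\rangle=0\ \ (s\ge t),\qquad w_t(i_t)=\sigma_t,\qquad w_s(i_t)=0\ \ (s\ne t).\tag{5}$$

For $s>t$, the last identity holds because $e_{i_t}\in V_s$. For $s<t$, domination of $e_{i_s}$ forces $i_s\in S_t$, so $w_s$ is supported on $S_t$.

**Step 3: strong convexity.** Each function $\pi_{b,t}+r(i_t)^2/a+\|r\|^2/(2\rho_b)$ is convex. The function $M_\tau$ is convex and nondecreasing, and $M_\tau(y+s\mathbf 1)=M_\tau(y)+s$. Therefore

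$$aM_{\tau_b}\big(0,(\pi_{b,t})_t\big)+\sum_{t\in I}r(i_t)^2+\frac{|I|}{2T}\|r\|^2$$

is convex. Summing over the brakes shows that $P+144m\|r\|^2$ is convex. Hence $J-\frac12\|r\|^2-\frac12\|\delta z\|^2$ is convex, and the same holds for $J_t$. By Lemma 3,

$$\|r+Wz\|_\infty^2\le(1+\Gamma^2)(\|r\|^2+\|\delta z\|^2).$$

Partial minimization now shows that $f$ is $\mu_0$-strongly convex in $\ell_\infty$, with $\mu_0=1/(1+\Gamma^2)\ge c/h^2$.

**Step 4: smoothness.** Change $r$ by $u$ with $z$ fixed. Each piece changes by at most $2\|u\|_\infty$ and exceeds its linearization by at most $\|u\|_\infty^2/a$. By Lemma 1, $aM_{\tau_b}$ exceeds its linearization by at most $(1+16q|I|)\|u\|_\infty^2$.

Using the minimizer $z$ for $x$ as a competitor at $x+u$ gives

$$f(x+u)\le f(x)+\langle\nabla_rJ,u\rangle+\tfrac{L_0}2\|u\|_\infty^2,\qquad L_0=2KD+CqmT\le CTh^3 .$$

Since $f$ is convex, it is differentiable with $\nabla f=\nabla_rJ$. Thus $f\in\mathcal F_{\ell_\infty^D}(\mu_0,L_0)$.

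**Step 5: later pieces are invisible.** Evaluate a piece of index $s>t$ at $(r_t,z^t)$. If $t<\min I$, then (F2) and (4) give $\pi_{b,s}\le-a/2<-\tau_b$. If $t\in I$, then $\pi_{b,t}=G(z^t)-\theta_{b,t}$, and (3) with item 3 at time $s$ gives

$$\pi_{b,s}-\pi_{b,t}\le-\frac{a(s-t)}{|I|}+\frac{\rho_b(s-t)}{2T}=-\frac{a(s-t)}{2|I|}<-\tau_b .$$

By Lemma 1, $J=J_t$ near $(r_t,z^t)$.

**Step 6: the answers are correct.** Along $r=x_t-Wz$, identity (5) gives $\sigma_t\,(r-r_t)(i_t)=-z_t$. So $\pi_{b,t}$ differs from $G(z)-\theta_{b,t}$ by

$$-z_t+\frac a2\sin\frac{2z_t}a-\omega_{\rho_b}\big(W(z^t-z)\big).$$

This difference and its gradient vanish at $z^t$. By Step 5, the functions $J(x_t-Wz,z)$ and $\hat J_t(x_t-Wz,z)$ therefore have the same gradient at $z^t$.

For finished $B$, the optimality condition in $z_B$ holds by item 1. For unfinished $B$, the partial derivative is strictly positive, as follows. The dependence through $r$ contributes nothing, by (5). The remaining dependence of $\hat J_t$ on $z_B$ is through $Q$ and the functions $G$. The main brake is engaged, since its piece of index $t$ exceeds $1/4$. By (F1) and (F3), the derivative is at least

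$$\lambda_B-z^t_{B^-}+(\text{contribution of the ordinary brakes of }B).$$

This is positive if $z^t_{B^-}<1/T$. Otherwise, take the brake in (F4). Its piece of index $t$ exceeds $4a-2a>\tau_b$, so it contributes $48a>z^t_{B^-}$.

By convexity, $z^t$ is the minimizer defining $f(x_t)$. The minimizer $z(x)$ is unique and $Z$ is compact, so $z(x)$ is continuous in $x$. The strict positivity persists near $x_t$ and forces $z(x)\in Z_t$. By Step 5, $z(x)$ is then a local minimizer in the convex problem defining $f_t(x)$, hence a global one. So $f=f_t$ near $x_t$, and the method run on $f$ produces exactly $x_1,\dots,x_T$.

**Step 7: the values.** The main brake gives $f(x_t)\ge12\cdot\frac14=3$. At $(r,z)=(0,0)$, inequality (4) shows that the ordinary brakes vanish and the main brake contributes at most $6$. Hence $f(0)\le9$.

At $z=\mathbf 1$, all pieces are at most $-a/2$ for every $r$, so $P$ vanishes nearby. Put $x^*=W\mathbf 1$. The partial derivatives of $J(x-Wz,z)$ at $z=\mathbf 1$ are at most $-1/T+2\sqrt2K\|x-x^*\|$. Consequently

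$$f(x)=K\|x-x^*\|^2\qquad\text{for }\|x-x^*\|\le1/(3KT).\tag{6}$$

In particular $f^*=0$. ∎

### C. Proof of Theorem 1

**Step 1: a cutoff.** For $f$ as above, put $\varphi=f-K\|x\|^2$. From $\nabla f=\nabla_rJ$ we get

$$\|\nabla\varphi\|\le A:=2K\sqrt{2T}+24mT,\qquad|\varphi(0)|\le9.$$

Let $\zeta$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $\|x\|\le\Lambda$ and to $0$ for $\|x\|\ge2\Lambda$. Choose it with first and second derivatives of norm at most $C/\Lambda$ and $C/\Lambda^2$.

The function $\tilde f=K\|x\|^2+\zeta\varphi$ has a Lipschitz gradient. Almost everywhere, its Hessian differs from $\zeta\nabla^2f+2K(1-\zeta)\mathrm{Id}$ by at most $CA/\Lambda$ in operator norm. Both $f$ and $K\|x\|^2$ lie in $\mathcal F_{\ell_\infty^D}(\mu_0,L_0)$, and $\|u\|^2\le D\|u\|_\infty^2$. Taking $\Lambda=T^C$ with $C$ large therefore gives

$$\tilde f\in\mathcal G:=\mathcal F_{\ell_\infty^D}(\mu_0/2,2L_0).$$

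It also places the ball in (6) inside $\{\|x\|\le\Lambda\}$.

**Step 2: nesting.** Fix a method. We construct $F_j\in\mathcal G$ that equals $K\|x-y_j\|^2$ on a closed Euclidean ball with center $y_j$ and radius $\eta_j=(9\Lambda KT)^{-j}$. The first $jT$ queries will avoid this ball. Start with $F_0=K\|x\|^2$ and $y_0=0$.

Given $F_j$, put $s=\eta_j/(3\Lambda)$. Define $F_{j+1}(x)=s^2\tilde f((x-y_j)/s)$ inside the ball and $F_{j+1}=F_j$ outside. The two formulas agree on an annulus, so $F_{j+1}\in\mathcal G$. The first $jT$ answers are unchanged.

The germ of $F_{j+1}$ at $x$ is determined by $F_j$ and the germ of $f$ at $(x-y_j)/s$. So the next $T$ queries define a method for $f$. Choose $f$ against it by Proposition 1. Since $f\ge3$ at its queries, they avoid the ball in (6). This completes the induction, with $y_{j+1}=y_j+sx^*$.

The balls are nested, so $\|y_j\|\le1$ and $F_j(0)\le L_0$. By convexity, $F_j(x_t)\ge K\eta_j^2$ for $t\le jT$. Hence the relative error at these points is at least $T^{-Cj}$. Proposition 1 also gives relative error at least $1/3$ for $T$ queries. So accuracy $\varepsilon\le1/4$ on $\mathcal G$ requires at least

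$$cT\Big(1+\frac{\log(1/\varepsilon)}{\log T}\Big)\tag{7}$$

queries.

**Step 3: padding.** This step is stated for all $p$. Let $D\le d$, and let $F$ have modulus $\mu'$ and condition number $\kappa_1$ in $\ell_p^D$. On the other $d-D$ coordinates, add a multiple of $\|y\|^2$ with the same modulus. Its condition number is at most $d^{|1-2/p|}$. The sum is $\mu'/2$-strongly convex and has condition number at most

$$2\kappa_1+2d^{|1-2/p|}.\tag{8}$$

A method for the sum yields a method for $F$ with no larger relative error.

For $p=\infty$, take the largest $T=2^h$ with $32Th\le d$ and $CTh^5\le\kappa$. Then (8) is at most $\kappa$, and $c\min\{d/\log\kappa,\ \kappa/\log^5\kappa\}\le T\le\kappa$. Substituting in (7) proves the theorem. ∎

### D. Proof of Theorem 2

The use of random directions follows [17]. Put

$$n=4800T(h+1)^2,\qquad\beta=\frac1{100T(h+1)},\qquad\bar z=100\beta\sum_B|B|z_B .$$

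Note that $\bar z\in[0,1]$ on $Z$. Let $(u_t)$ and $(v_t)$ be independent, uniformly random orthonormal $T$-frames in $\mathbb R^n$, and let $w_t=u_tv_t^\top$. With $r=x-Wz$ and a further variable $\nu\ge1$, redefine

$$\pi_{b,t}=G(z)-\theta_{b,t}-\langle w_t,x\rangle-(t-\min I+1)\beta\nu,$$

$$J=\tfrac12\|r\|^2+\tfrac12(\|r\|-\nu)_+^2+\tfrac12(\nu+\bar z)^2+Q(z)+P,\qquad f(x)=\min_{z\in Z,\ \nu\ge1}J .$$

**Step 1: the class.** The pieces are affine, so $J-\frac12\|r\|^2-\frac12\|\delta z\|^2$ is convex. Also

$$\|Wz\|_{S_\infty}=\max_t|z_t|\le\sqrt{h+1}\,\|\delta z\|.$$

Hence $f$ is $1/(h+2)$-strongly convex in the spectral norm. With $(z,\nu)$ fixed, the first two terms of $J$ are together $2n$-smooth in that norm, and $P$ is $CqmT$-smooth. As in Appendix B, the condition number is at most $CTh^4$. In $S_p^n$ it is at most $CTh^4n^{2/p}\le C(Th^4)^{1/\alpha_p}$.

**Step 2: a likely event.** Define $f_t$ by deleting the pieces of index greater than $t$ and restricting $z$ to $Z_t$. It depends only on $w_1,\dots,w_t$. Run the method with the germ of $f_t$ as its $t$-th answer.

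Condition on the seed and on $(u_s,v_s)_{s<t}$. This fixes $x_t$. For $s\ge t$, the vectors $u_s$ and $v_s$ are independent and uniform on the unit spheres of two subspaces of dimension $n'\ge n/2$. Let $Y_t$ be the compression of $x_t$ to these subspaces. Then $\langle w_s,x_t\rangle=u_s^\top Y_tv_s$, and $\|Y_t\|\le\|x_t-Wz\|$ for all $z\in Z_t$.

A uniform unit vector satisfies $\mathbb E\langle u,y\rangle^{2j}\le(2j/n')^j\|y\|^{2j}$. Apply this to $u_s$, and then to $v_s$ row by row with Minkowski's inequality. The result is

$$\mathbb E\,(u_s^\top Y_tv_s)^{2j}\le(2j\|Y_t\|/n')^{2j}.$$

Take $j=h+1$. Markov's inequality and a union bound over at most $T^2$ pairs show that, with probability at least $3/4$,

$$|\langle w_s,x_t\rangle|\le\frac{8(h+1)}n\|Y_t\|=\frac\beta6\|Y_t\|\qquad(1\le t\le s\le T).\tag{9}$$

**Step 3: the answers are correct under (9).** Let $(z,\nu)$ attain $f_t(x_t)$, and put $\eta=\beta\nu$. Since $P$ is nonincreasing in $\nu$, optimality in $\nu$ gives $\|r\|\le2\nu+\bar z\le3\nu$. Therefore

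$$|\langle w_s,r\rangle|=|\langle w_s,x_t\rangle|\le\eta/2\qquad(s\ge t).$$

Let $s>t$. If $t<\min I$, then $\pi_{b,s}\le-a$. If $t\in I$, then $\pi_{b,s}\le\pi_{b,t}-a/|I|$. So the later pieces are again invisible. For $t\in I$ we also have $\pi_{b,t}\ge G(z)-2a-2|I|\eta$.

Let $B$ be unfinished. The first three terms of $J$ contribute at least $100|B|\eta-\eta$ to $\partial_BJ$, and $Q$ contributes $-z_{B^-}-\lambda_B$. The brakes act as follows.

- If $z_{B^-}\ge\max\{1/T,16|B|\eta\}$, the brake in (F4) has $\pi_{b,t}\ge a$ and contributes more than $z_{B^-}$. Otherwise $z_{B^-}\le\lambda_B+16|B|\eta$.
- If $T\eta\le1/16$, the main brake has $\pi_{b,t}\ge1/8$ and contributes $2\lambda_B$. Otherwise $2\lambda_B\le4|B|/T\le64|B|\eta$.

In every case, $\partial_BJ\ge(99-16-64)|B|\eta>0$. The function $J$ is $C^1$ and strongly convex in $(z,\nu)$, so its minimizer is continuous in $x$. As in Step 6 of Appendix B, $f=f_t$ near $x_t$. Under (9), the simulated run is thus the true run on $f$.

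**Step 4: the values.** Under (9), $f(x_t)\ge\nu^2/2+12(\frac14-2T\eta)\ge3$. The choices $(x,z,\nu)=(W\mathbf 1,\mathbf 1,1)$ and $(0,0,1)$ give $f^*\le2$ and $f(0)\le9$. Hence the relative error is at least $(3-f^*)/(9-f^*)\ge1/7$ for all $t\le T$.

By Fubini's theorem, this holds with probability at least $3/4$ over the seed for some fixed frames. Finally, take the largest $T$ with $C(Th^4)^{1/\alpha_p}\le\kappa$, and rescale $f$. ∎

### E. Proof of Theorem 3

**Lower bound.** For $p\ge2$, we have $\|x\|_\infty\le\|x\|_p\le D^{1/p}\|x\|_\infty$. So the members of $\mathcal G$ have condition number at most $CTh^5D^{2/p}$ in $\ell_p^D$.

For $p<2$, compose them with the discrete cosine transform $H$, an orthogonal matrix with entries at most $\sqrt{2/D}$ in absolute value. Since

$$D^{-1/p}\|x\|_p\le\|Hx\|_\infty\le\sqrt2\,D^{1/2-1/p}\|x\|_p,$$

the condition number is at most $CTh^5D$.

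In both cases $\kappa_1\le C(Th^5)^{1/\alpha_p}$. Take the largest $T$ for which this bound is at most $\kappa/4$ and $D\le d$. Then $T\ge c\min\{d,\kappa^{\alpha_p}\}/\log^5\kappa$, and (7) and (8) give the claim.

**Upper bound.** Let $R$ be the dual norm of $\nabla f(0)$ divided by $\mu$. Then $\|x^*\|_p\le R$ and $f(0)-f^*\ge\mu R^2/(2\kappa)$.

The center-of-gravity method [7] has error at most $(1-1/e)^{k/d}$ times the variation of $f$ on the initial ball. This variation is at most $2LR^2$, so $Cd\log(\kappa/\varepsilon)$ queries suffice.

For an $L$-smooth convex function on an $\ell_p$-ball of radius $R$, the following errors are attainable with $k$ first-order queries:

- $C_pLR^2/k^{1+2/p}$ for $2\le p<\infty$ ([9]; see [8, Section 4.1]);
- $C_pLR^2/k^2$ for $1<p<2$, and $CLR^2\log d/k^2$ for $p=1$ [21].

For $p=1$ we have $d\le\kappa$. So in each case $C_p\kappa^{\alpha_p}\log\kappa$ queries bring the gap below $\mu R^2/8$, which locates $x^*$ within radius $R/2$. Restarting $C\log(\kappa/\varepsilon)$ times gives the bound. For $p=\infty$, use (2). ∎
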